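\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the diameter bounds \\ for stochastic neighborhood embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weinkove proved that along the gradient flow of relative entropy, the diameter of a configuration is $O(t^{1/4})$ for t-SNE and $O(1)$ for SNE. We give a short, self-contained proof with explicit constants. The SNE bound needs no differential inequality: one affine dependence among the points shows that the entropy of any configuration controls its diameter. The t-SNE bound comes from dilating the configuration. We also recover the optimality of both bounds and Weinkove's results for general kernels.
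\end{abstract}

\maketitle

\section{Introduction}

Stochastic neighborhood embedding (SNE), due to Hinton and Roweis \cite{HR}, and its variant t-SNE, due to van der Maaten and Hinton \cite{vH}, draw a picture of a dataset by moving points in a low-dimensional space so as to decrease a relative entropy. Weinkove \cite{W} determined how quickly such a picture can spread out. The purpose of this note is to give a simpler proof of his theorem. We first recall the setting, then state the results and compare the proofs.

\subsection{The SNE and t-SNE algorithms}
Fix integers $s\ge 1$ and $n>s+1$. The data are encoded by numbers $p_{ij}=p_{ji}>0$ with $\sum_{i\neq j}p_{ij}=1$, where $\sum_{i \neq j}$ runs over ordered pairs of distinct indices in $\{1,\ldots,n\}$. Given a configuration $Y=(y_1,\ldots,y_n)\in(\mathbb{R}^s)^n$ and a kernel $\beta:[0,\infty)\to(0,\infty)$, put
$$r_{ij}=|y_i-y_j|^2,\qquad Z=\sum_{i\neq j}\beta(r_{ij}),\qquad q_{ij}=\frac{\beta(r_{ij})}{Z}.$$
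The kernel is $\beta(x)=(1+x)^{-1}$ for t-SNE and $\beta(x)=e^{-x}$ for SNE. Both algorithms try to minimize the relative entropy
$$\mathcal{C}(Y)=\sum_{i\neq j}p_{ij}\log\frac{p_{ij}}{q_{ij}}.$$

\subsection{The gradient flow of relative entropy}
Throughout, $Y(t)$ denotes the solution of
\begin{equation}\label{flow}
\frac{dY}{dt}=-\nabla\mathcal{C}(Y),\qquad Y(0)=Y_0,
\end{equation}
where $Y_0$ is arbitrary. Jeong and Wu \cite{JW} studied this flow for t-SNE and found conditions on the data under which it stays bounded. Weinkove \cite{W} treated arbitrary positive $p_{ij}$ and both kernels. More recently, Murray and Pickarski \cite{MP} and Calder, Huang, Murray and Pickarski \cite{CHMP} investigated the scale of t-SNE embeddings as $n\to\infty$, and Haridas and Murray \cite{HM} used symmetries of the flow to study critical points.

\subsection{Results}
Our constants are expressed in terms of
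$$K=\frac{1}{\min_{i\neq j}p_{ij}}\sum_{i\neq j}p_{ij}\log\frac{1}{q_{ij}(Y_0)},\qquad R_0=\sum_{i\neq j}r_{ij}(Y_0).$$
The main result is the following explicit form of \cite[Theorem 1.1]{W}.

\begin{theorem}\label{main}
For every $Y_0$ and every $t\ge 0$:
\begin{enumerate}
\item[(i)] If $\beta(x)=(1+x)^{-1}$, then $(\diam Y(t))^4\le R_0^2+16n^3e^K t$. In particular $\diam Y(t)\le Ct^{1/4}$ for $t\ge1$, with $C$ independent of $t$.
\item[(ii)] If $\beta(x)=e^{-x}$, then $(\diam Y(t))^2\le K$.
\end{enumerate}
\end{theorem}

The other theorems of \cite{W} follow quickly from the same ingredients, so we include them, although Theorem \ref{main} does not depend on them. The first, \cite[Theorem 1.2]{W}, says that neither rate can be improved.

\begin{theorem}\label{sharp}
Let $n=3$ and $s=1$.
\begin{enumerate}
\item[(i)] For $\beta(x)=(1+x)^{-1}$ there exist $(p_{ij})$, $Y_0$ and $c>0$ with $\diam Y(t)\ge ct^{1/4}$ for all $t\ge0$.
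\item[(ii)] For $\beta(x)=e^{-x}$ there exist $(p_{ij})$, $Y_0$ and $c>0$ with $\diam Y(t)\ge c$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

Call $\beta$ \emph{admissible} if $\gamma=1/\beta$ is smooth, convex, nondecreasing and unbounded, $\gamma(0)=1$, and $(\log\gamma)'$ is bounded. Both kernels above are admissible. The next statement combines \cite[Theorems 1.3 and 1.4]{W}.

\begin{theorem}\label{general}
Let $\beta$ be admissible.
\begin{enumerate}
\item[(i)] If $\diam Y(t_m)\to\infty$, then a subsequence of $Y(t_m)/\diam Y(t_m)$ converges to a configuration of $n$ distinct points.
\item[(ii)] If $y_1(0)=y_2(0)$ and $p_{1j}=p_{2j}$ for every $j>2$, then $\diam Y(t)$ is bounded.
\end{enumerate}
\end{theorem}

\subsection{Comparison with earlier work}
The only previous proof of Theorem \ref{main} that we know is the one in \cite{W}. There, both parts rest on a separation estimate, which says that all the distances are comparable once the diameter is large \cite[Lemma 3.1 and Proposition 3.1]{W}. We need it for neither part.

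The larger change is in (ii). In \cite{W}, a compactness argument and the bound on the size of equilateral sets give a gap between the longest and shortest distances. This gap, the separation estimate and a term-by-term sign analysis lead to $dS/dt\le -cS+C$ when the second moment $S$ is large. We replace all of these steps by the identity \eqref{inverse}, which recovers the $r_{ij}$ from the $\log q_{ij}$ and an affine dependence among the points. Testing squared distances against an affine dependence is a classical device. The underlying formula \eqref{quad} goes back to Schoenberg \cite{Sc}, and a Radon partition plays a similar role in B\'ar\'any's proof \cite{B} of Sch\"utte's theorem on nearly equilateral sets (see also \cite{Sw}).

In (i) we keep Weinkove's strategy of bounding the derivative of the squared second moment; the second moment was already differentiated in \cite{JW}. Here the derivative is read off from a dilation (rescalings of $\mathcal{C}$ are used for other purposes in \cite{CHMP}), and the identity $Z(1+r_{ij})=1/q_{ij}$ takes the place of the separation estimate. The observation that monotonicity of $\mathcal{C}$ keeps the $q_{ij}$ away from zero is taken from \cite{W} (see also \cite{JW}), as is the example for Theorem \ref{sharp}(i).

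\medskip

Section \ref{sectionflow} records the basic properties of the flow, and Section \ref{sectionproofs} contains the proofs. Section \ref{sectionexamples} has two examples, the first of which removes the hypothesis $n>s+1$ from Theorem \ref{main}. We close with two questions in Section \ref{sectionquestions}.

\section{The gradient flow of relative entropy}\label{sectionflow}

Let $\beta$ be admissible. Up to an additive constant, $\mathcal{C}=\log Z-\sum_{i\neq j}p_{ij}\log\beta(r_{ij})$, so the chain rule gives
\begin{equation}\label{grad}
\nabla_{y_i}\mathcal{C}=4\sum_{j\,|\,j\neq i}(q_{ij}-p_{ij})(\log\beta)'(r_{ij})(y_i-y_j).
\end{equation}
This is smooth and grows at most linearly in $Y$, so \eqref{flow} has a unique solution for all $t\ge0$. Since $\mathcal{C}$ is translation invariant, $\sum_i\nabla_{y_i}\mathcal{C}=0$ and $\sum_i y_i$ is constant in time. We translate so that $\sum_i y_i=0$, which affects none of the theorems.

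Write $h_{ij}=\log(1/q_{ij})\ge0$. The sum $\sum_{i\neq j}p_{ij}h_{ij}$ differs from $\mathcal{C}$ by a constant, so it does not increase along the flow. By the definition of $K$,
\begin{equation}\label{entropy}
\sum_{i\neq j}h_{ij}\le K\qquad\text{for all }t\ge0.
\end{equation}

\section{Proofs of the main results}\label{sectionproofs}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $R=\sum_{i\neq j}r_{ij}=2n|Y|^2$. For the dilated configuration $Y/\sqrt{\lambda}$, the probabilities $q_{ij}$ are proportional to $(\lambda+r_{ij})^{-1}$. Hence
$$\mathcal{C}(Y/\sqrt{\lambda})=\text{const}+\sum_{i\neq j}p_{ij}\log(\lambda+r_{ij})+\log\sum_{i\neq j}\frac{1}{\lambda+r_{ij}}.$$
Differentiate at $\lambda=1$. The left side gives $-\frac12Y\cdot\nabla\mathcal{C}=\frac{1}{8n}\frac{dR}{dt}$, and so
\begin{equation}\label{dR}
\frac{1}{8n}\frac{dR}{dt}=\sum_{i\neq j}\frac{p_{ij}-q_{ij}}{1+r_{ij}}\le Z.
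\end{equation}
By \eqref{entropy} we have $Zr_{ij}\le Z(1+r_{ij})=e^{h_{ij}}\le e^K$. Therefore
$$\frac{d}{dt}R^2\le16nZR\le16n^3e^K.$$
Integrating and using $(\diam Y)^2\le R$ proves (i).

\smallskip

(ii) Fix $t$. Since $n>s+1$, there is a unit vector $a\in\mathbb{R}^n$ solving the $s+1$ linear equations $\sum_i a_i=0$ and $\sum_i a_iy_i=0$. Expanding squares and using $\sum_i a_i=0$, we find
\begin{equation}\label{quad}
\sum_{i\neq j}a_ia_j=-1,\qquad\sum_{i\neq j}a_ia_jr_{ij}=-2\Big|\sum_ia_iy_i\Big|^2,
\end{equation}
and the last expression is zero. As $h_{ij}=r_{ij}+\log Z$, it follows that $\sum_{i\neq j}a_ia_jh_{ij}=-\log Z$. Thus for all $k\neq\ell$,
\begin{equation}\label{inverse}
r_{k\ell}=h_{k\ell}+\sum_{i\neq j}a_ia_jh_{ij}.
\end{equation}
By \eqref{entropy} and $h_{ij}\ge0$, each of the two terms on the right is at most $K/2$: the first because $h_{k\ell}=h_{\ell k}$, and the second because $a_ia_j\le\frac12(a_i^2+a_j^2)\le\frac12$. Hence $r_{k\ell}\le K$.
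\end{proof}

\begin{remark}
The proof of (ii) shows that for $\beta(x)=e^{-x}$, \emph{every} configuration satisfies
\begin{equation}\label{static}
(\diam Y)^2\le\sum_{i\neq j}\log\frac{1}{q_{ij}}.
\end{equation}
So the bound in (ii) holds for any procedure, continuous or discrete, that does not increase $\mathcal{C}$. Moreover the sublevel sets of $\mathcal{C}$ are compact modulo translations, and $\mathcal{C}$ attains its minimum.
\end{remark}

We turn to the two supplementary theorems.

\begin{proof}[Proof of Theorem \ref{sharp}]
In both parts take $Y_0=(1,0,-1)$.

(i) Fix $b\in(2/9,1/4)$, and let $p_{12}=p_{23}=b$ and $p_{13}=\frac12-2b$. The isometry $(y_1,y_2,y_3)\mapsto(-y_3,-y_2,-y_1)$ preserves $\mathcal{C}$ and $Y_0$, so by uniqueness $Y(t)=(X(t),0,-X(t))$. With $x=X^2$ we have
$$R=12x,\qquad q_{12}=q_{23}=\frac{1+4x}{6+18x}<\frac29,\qquad p_{13}-q_{13}=-2(b-q_{12}).$$
The equality in \eqref{dR} becomes
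$$\frac{dx}{dt}=\frac{24(b-q_{12})\,x}{(1+x)(1+4x)}\ge0.$$
Thus $x\ge1$, so that $(1+x)(1+4x)\le10x^2$ and $\frac{d}{dt}x^2\ge b-\frac29$. We conclude that $\diam Y(t)=2\sqrt{x}\ge2(b-\frac29)^{1/4}t^{1/4}$.

(ii) Let $p_{ij}=q_{ij}(Y_0)$. By \eqref{grad} the solution is stationary, and its diameter is $2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Consider a time at which $D=\diam Y(t)>0$. By \eqref{entropy}, the numbers $Z\gamma(r_{ij})=e^{h_{ij}}$ all lie in $[1,e^K]$, and $Z\gamma(D^2)$ is one of them. Together with convexity and $\gamma(0)=1$, this gives $e^{-K}\gamma(D^2)\le\gamma(r_{ij})\le1+r_{ij}D^{-2}\gamma(D^2)$. Hence
\begin{equation}\label{sep}
\frac{r_{ij}}{D^2}\ge e^{-K}-\beta(D^2)\qquad\text{for all }i\neq j.
\end{equation}
Recall that $\beta(x)\to0$ as $x\to\infty$. In (i), the rescaled configurations are centered and have diameter one, so a subsequence converges. By \eqref{sep}, all squared distances in the limit are at least $e^{-K}$. In (ii), exchanging $y_1$ and $y_2$ preserves $\mathcal{C}$ and $Y_0$, so $r_{12}=0$ for all time by uniqueness. Then \eqref{sep} gives $\beta(D^2)\ge e^{-K}$, which bounds $D$.
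\end{proof}

\section{Examples}\label{sectionexamples}

The following examples show that the two arguments reach beyond the hypotheses of Theorem \ref{main}.

\begin{example}
Let $2\le n\le s+1$. The proof of Theorem \ref{main}(i) applies unchanged. For $\beta(x)=e^{-x}$, the inequality \eqref{static} now fails, since a regular simplex of any size has $q_{ij}=1/(n(n-1))$. Nevertheless the flow is still bounded, because it preserves the volume of the simplex.

To see this, regard $Y$ as a matrix with rows $y_i$. By \eqref{grad}, $dY/dt=-4LY$, where $L$ is the symmetric matrix with off-diagonal entries $q_{ij}-p_{ij}$ and zero row sums. Both $L$ and $G=YY^{T}$ are symmetric and annihilate $(1,\ldots,1)$, and we view them as operators on its orthogonal complement $H$. We have $\tr L=\sum_{i\neq j}(p_{ij}-q_{ij})=0$ and $dG/dt=-4(LG+GL)$, so Jacobi's formula gives
$$\frac{d}{dt}\det G=-8(\tr L)\det G=0.$$
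A unit eigenvector $a\in H$ for the least eigenvalue of $G$ therefore satisfies $|\sum_ia_iy_i|^2=a^TGa\le(\det G(0))^{1/(n-1)}$. Using this $a$ in \eqref{quad} adds the term $2|\sum_ia_iy_i|^2$ to the right side of \eqref{inverse}, and we obtain
$$(\diam Y(t))^2\le K+2(\det G(0))^{1/(n-1)}.$$
\end{example}

\begin{example}
Let $\beta(x)=(1+x)^{-\alpha}$ with $\alpha>0$. Section \ref{sectionflow} still applies, as $(\log\beta)'$ is bounded. The dilation argument gives
$$\frac{dR}{dt}=8n\alpha\sum_{i\neq j}\frac{p_{ij}-q_{ij}}{1+r_{ij}}\le8n\alpha\sum_{i\neq j}\frac{p_{ij}}{1+r_{ij}}.$$
By \eqref{entropy}, $(1+r_{k\ell})/(1+r_{ij})=e^{(h_{k\ell}-h_{ij})/\alpha}\le e^{K/\alpha}$. Hence $\frac{d}{dt}R^2\le16n^3\alpha e^{K/\alpha}$, and $\diam Y(t)=O(t^{1/4})$ for every $\alpha>0$.
\end{example}

\section{Further questions}\label{sectionquestions}

The form of our constants suggests two questions.
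\begin{enumerate}
\item[(i)] Can the factor $e^K$ in Theorem \ref{main}(i) be replaced by a polynomial in $K$ and $n$?
\item[(ii)] The constant $K$ blows up as $\min p_{ij}\to0$. If some $p_{ij}$ vanish, how does the optimal growth rate of the diameter depend on the graph of pairs with $p_{ij}>0$?
\end{enumerate}

\end{document}
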